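# Global Assignment of Koopman Eigenfunctionals and Observer Design for Lipschitz Semilinear Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar semilinear parabolic PDE on an interval is considered, with one Neumann boundary input and one boundary measurement. The nonlinearity is globally Lipschitz with an arbitrarily large constant, and need not be differentiable. For every sufficiently large $N$, any $N$ distinct, sufficiently negative real numbers are assigned as closed-loop Koopman eigenvalues by a globally Lipschitz static feedback. Both thresholds are explicit. The eigenfunctionals are exact on the whole state space, and the closed loop is globally exponentially stable. Dually, $N$ first-order linear filters of the measurement, together with the known past input, reconstruct the state globally at the same rate. This rate grows like $N^2$ and cannot be attained with fewer eigenfunctionals or filter states. Combining the two designs gives a finite-dimensional output feedback that stabilizes globally at any prescribed rate and tolerates a small relative model error. The proofs use Sturm's oscillation theory to count the zeros of boundary traces in time.

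## I. Introduction

*1) Background and Motivation:* Deutscher and Enderes [1] proposed to stabilize boundary controlled semilinear parabolic systems by assigning finitely many eigenfunctionals to the closed-loop Koopman operator (see [2] for this operator in the PDE setting). They lift the plant with open-loop eigenfunctionals, approximate the lifted dynamics by a bilinear system, and apply the single-step linearization of Kazantzis and Kravaris [3]. The result is local. It needs an analytic nonlinearity, a conjugacy assumption and a non-resonance condition, and the assignment is exact only if the bilinear model has no error. Observers are left to future work. This raises two questions. Can eigenfunctionals be assigned exactly and globally? Can the state required by the feedback be recovered globally from a boundary measurement?

Existing methods do not settle these questions. Feedback linearization by Volterra series [4], [5] treats nonlinearities of Volterra type and in general yields local stability, as does the F-equivalence approach of [6]. The global designs in [7], [8] dominate the nonlinearity, whose size must satisfy a small-gain condition or a matrix inequality. Related recent results concern output feedback on multidimensional domains [9] and a boundary observer for quasilinear diffusion [10]. Designs based on inertial manifolds or determining modes [11], [12] handle large nonlinearities by using many distributed actuators and sensors.

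The dual of [3] is the Kazantzis–Kravaris/Luenberger observer [13]. For ODEs of order $n$ it has a nonlocal theory with $n+1$ generic complex poles [14]. That theory integrates the plant backward in time, which is impossible for most states of a parabolic PDE.

*2) Contribution:* Both questions are answered affirmatively for globally Lipschitz nonlinearities. Let $K$ be the Lipschitz constant and $\rho$ the diffusion coefficient. Choose $N$ and $\gamma$ with
$$\rho\pi^2(N-1)^2+K<\gamma<\rho\pi^2N^2-K,$$
which is possible for all large $N$, and choose distinct real poles $\mu_1,\dots,\mu_N<-\gamma$.

- A globally Lipschitz static feedback assigns these poles exactly and stabilizes globally at the rate $\gamma$. The eigenfunctionals replace the $N$ dominant modes as global coordinates (Theorem 1).
- A linear filter with these poles, followed by a Lipschitz map of the filter state and the past input, is a global observer with the rate $\gamma$ (Theorem 2).
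- The number $N$ is minimal in both designs (Theorem 3).
- A finite-dimensional output feedback stabilizes globally at any rate below $\gamma$ (Theorem 4).

No smoothness, hyperbolicity, non-resonance or genericity is assumed. The author knows of no earlier result of this kind with a scalar boundary input, a scalar boundary output and an unrestricted Lipschitz constant.

The tools are classical. Lemma 1 is the weighted $L_2$ method for inertial manifolds of Miklavčič [15]. Lemma 2 uses Angenent's theorem on zero sets [16], and the bound on spatial zeros in its proof belongs to the Floquet theory of Chow, Lu and Mallet-Paret [17]. Zero numbers were used to obtain coordinates on attractors in [18], and the sign argument in Lemma 3 comes from total positivity [19]. The new step is to combine them so that both single-step designs become bi-Lipschitz equations in $\mathbb R^N$, which are globally solvable.

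*3) Organization:* Section II states the problem, and Section III proves the underlying estimates. The controller, the observer and the output feedback are treated in Sections IV, V and VI. Section VII gives examples.

## II. Problem Formulation

*1) Semilinear Parabolic System:* The plant is
$$
\begin{aligned}
\dot x(z,t)&=\rho x''(z,t)+f(z,x(z,t)),\qquad z\in(0,1),\\
x'(0,t)&=0,\qquad x'(1,t)=u(t),\qquad y(t)=x(z_0,t),
\end{aligned}\tag{1}
$$
with $\rho>0$ and sensor position $z_0\in\{0,1\}$. A linear reaction term is included in $f$.

**Assumption 1 (Nonlinearity).** The function $f:[0,1]\times\mathbb R\to\mathbb R$ is measurable in $z$, and $f(z,0)=0$. For some $K>0$ it satisfies $|f(z,a)-f(z,b)|\le K|a-b|$ for all $z,a,b$.

The state space is the real space $\mathbb X=L_2(0,1)$. Put $e_0=1$, $e_i=\sqrt2\cos(i\pi z)$ for $i\ge1$, $\nu_i=\rho\pi^2i^2$ and $x_i=\langle x,e_i\rangle$. With an additional in-domain disturbance $g(t)\in\mathbb X$, the plant is written as $\dot x=\mathcal Ax+f(x)+g+\mathcal Bu$. A solution is a continuous $\mathbb X$-valued function with
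$$\dot x_i=-\nu_ix_i+\langle f(x)+g,e_i\rangle+\rho e_i(1)u,\qquad i\ge0.\tag{2}$$
For locally square integrable $g$ and $u$, Picard iteration gives a unique global solution. On any interval $[t_0,t_1]$ of length at most one, the differences between two solutions obey the standard estimate
$$\sup\|\Delta x\|+\|\Delta y\|_{L_2}\le C\big(\|\Delta x(t_0)\|+\|\Delta g\|_{L_2}+\|\Delta u\|_{L_2}\big).\tag{3}$$
The same is true if a globally Lipschitz state feedback is added to $u$.

For two solutions $x,\tilde x$ one has
$$f(x)-f(\tilde x)=q\,(x-\tilde x),\qquad |q(z,t)|\le K,$$
where $q$ is the difference quotient of $f$. Thus differences of solutions satisfy linear equations with a bounded measurable potential.

*2) Assignment Problem:* Let $S(t)$ be the closed-loop semiflow under a state feedback. Its Koopman operator maps a functional $\theta$ to $\theta\circ S(t)$. The aim is to find a feedback and a map $\varphi=\operatorname{col}(\varphi_1,\dots,\varphi_N)$ with
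$$\varphi[S(t)x]=e^{\Lambda t}\varphi[x]\quad\text{for all }x\in\mathbb X,\ t\ge0,\tag{4}$$
where $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_N)$ is prescribed. In addition, the closed loop has to be globally exponentially stable.

**Assumption 2 (Design parameters).** The integer $N\ge1$ satisfies $(2N-1)\rho\pi^2>2K$, so that the interval
$$G_N=(\nu_{N-1}+K,\ \nu_N-K)$$
is nonempty. The rate $\gamma$ lies in $G_N$, and the $\mu_j$ are real, distinct and smaller than $-\gamma$.

Both assumptions hold from now on. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_0,\dots,e_{N-1}\}$, let $Q=I-P$, and let $\mathbf 1=\operatorname{col}(1,\dots,1)\in\mathbb R^N$. Constants denoted by $C$ may depend on $\rho$, $K$ and the design parameters, but not otherwise on $f$.

## III. Boundary Traces of the Dominant Dynamics

On $\mathbb R_+=[0,\infty)$ or $\mathbb R_-=(-\infty,0]$, let $L_2^\gamma$ be the space with the norm $\|h\|_\gamma=\|e^{\gamma t}h\|_{L_2}$. For $\mathbb X$-valued functions define also
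$$[x]=\sup_t e^{\gamma t}\|x(t)\|+\sum_{i\ge0}\|x_i\|_\gamma .$$
Up to a constant, $[x]$ dominates $\|x\|_\gamma$ and the $L_2^\gamma$-norms of both boundary traces. Consider
$$\dot x=\mathcal Ax+F(t,x)+g+\mathcal Bu,\tag{5}$$
where $F(t,\cdot):\mathbb X\to\mathbb X$ is $K$-Lipschitz, measurable in $t$, and $F(t,0)=0$.

**Lemma 1 (Weighted solutions).** *Let $g,u\in L_2^\gamma$. On $\mathbb R_+$ prescribe $a=Qx(0)$. On $\mathbb R_-$ prescribe $a=Px(0)$ and, optionally, a jump $J\in\mathbb X$ of $x$ at a time $t_0<0$. In either case, (5) has exactly one solution in $L_2^\gamma$ with these data, and*
$$[x]\le C\big(\|a\|+\|g\|_\gamma+\|u\|_\gamma+e^{\gamma t_0}\|J\|\big).\tag{6}$$

*Proof.* First let $F=0$, and put $h_i=g_i+\rho e_i(1)u$ and $\delta_i=|\nu_i-\gamma|$. The function $e^{\gamma t}x_i$ solves a scalar equation with the coefficient $\gamma-\nu_i$. Its only square integrable solution with the given data is obtained by integrating forward for $i\ge N$ and backward for $i<N$. With $r_i=|a_i|+e^{\gamma t_0}|J_i|$, the inequalities of Young and Cauchy–Schwarz give
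$$
\|x_i\|_\gamma\le\frac{\|h_i\|_\gamma}{\delta_i}+\frac{r_i}{\sqrt{2\delta_i}},\qquad
\sup_t e^{\gamma t}|x_i|\le\frac{\|h_i\|_\gamma}{\sqrt{2\delta_i}}+r_i .\tag{7}
$$
Since $\sum_i\delta_i^{-1}<\infty$, this implies (6).

For zero $a,u,J$, the first inequality shows that $g\mapsto x$ has norm at most $1/\min_i\delta_i<1/K$ in $L_2^\gamma$. For general $F$, the equation is therefore a fixed point problem for a contraction in $L_2^\gamma$. This gives existence, uniqueness and the bound for $\|x\|_\gamma$. Applying the linear estimate with the forcing $g+F(t,x)$ yields (6). ∎

For a potential $|q|\le K$ on $(0,1)\times\mathbb R_-$, let $\mathcal S(q)$ be the space of solutions of
$$\dot d=\mathcal Ad+qd$$
in $L_2^\gamma(\mathbb R_-)$. By Lemma 1, it has dimension $N$ and is parametrized by $Pd(0)$.

**Lemma 2 (Zeros of the boundary trace).** *For $0\ne d\in\mathcal S(q)$ and $\zeta\in\{0,1\}$, the continuous function $d(\zeta,\cdot)$ has at most $N-1$ zeros in $\mathbb R_-$.*

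*Proof.* Continue $d$ to $t>0$ with $q=0$. By parabolic regularity, $d$ and $d'$ are continuous. By uniqueness in Lemma 1 and forward uniqueness, $d(t)\ne0$ for all $t$.

The following result is used [16, Th. C]. For a nontrivial solution of $\dot d=\rho d''+qd$ with bounded $q$ and homogeneous Neumann conditions, the number $Z(t)$ of zeros of $d(\cdot,t)$ in $[0,1]$ is finite and nonincreasing. If $d=d'=0$ at some point $(z,t_*)$, then $Z(t_1)>Z(t_2)$ whenever $t_1<t_*<t_2$.

Let $q_n$ equal $q$ for $t>-n$ and zero otherwise. Let $d_n\in\mathcal S(q_n)$ satisfy $Pd_n(0)=Pd(0)$. For $t\le-n$, the function $d_n$ solves the heat equation and lies in $L_2^\gamma$, so $Qd_n(t)=0$. It is then a nonzero polynomial in $\cos\pi z$ of degree at most $N-1$. Hence $d_n(t)$ has at most $N-1$ zeros for $t\le-n$, and by monotonicity for all $t$.

The difference $d_n-d$ solves the equation with potential $q_n$ and forcing $(q_n-q)d$. This forcing tends to zero in $L_2^\gamma$, so (6) gives $d_n(t)\to d(t)$ in $\mathbb X$ for $t\le0$. Consequently $d(t)$ has at most $N-1$ sign changes.

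Multiple zeros of $d$ occur at only finitely many times in any compact interval. At all other times, every zero is interior and is a sign change. Together with monotonicity, this proves $Z(t)\le N-1$ for all $t$.

Finally, $d'(\zeta,t)=0$, so each zero of $d(\zeta,\cdot)$ is a multiple zero and lowers $Z$. This can happen at most $N-1$ times. ∎

Define the moments of a boundary trace by
$$m_\zeta(d)=\int_{-\infty}^0e^{-\Lambda s}\mathbf 1\,d(\zeta,s)\,ds\in\mathbb R^N .\tag{8}$$
Since $\mu_j<-\gamma$, they satisfy $|m_\zeta(d)|\le C[d]$.

**Lemma 3 (Uniform invertibility).** *For $\zeta\in\{0,1\}$ and every $|q|\le K$, the map $m_\zeta:\mathcal S(q)\to\mathbb R^N$ is bijective. With a constant independent of $q$,*
$$[d]\le C|m_\zeta(d)|,\qquad d\in\mathcal S(q).\tag{9}$$

*Proof.* Let $d\ne0$. By Lemma 2, its trace has finitely many zeros and $k\le N-1$ sign changes. Choose a nontrivial combination $E(s)$ of $e^{-\mu_1s},\dots,e^{-\mu_{k+1}s}$ that vanishes at these $k$ points. By Rolle's theorem, such a sum has at most $k$ real zeros counted with multiplicity. So $E$ changes sign exactly where the trace does, and
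$$\int_{-\infty}^0E(s)\,d(\zeta,s)\,ds\ne0 .$$
Thus $m_\zeta(d)\neq0$. Bijectivity follows because $\dim\mathcal S(q)=N$.

Suppose that (9) fails. By (6), there are $d_n\in\mathcal S(q_n)$ with $\|Pd_n(0)\|=1$, $[d_n]\le C$ and $m_\zeta(d_n)\to0$. For $M\ge N$, (7) and the Cauchy–Schwarz inequality give
$$\sum_{i>M}\sup_t e^{\gamma t}|d_{n,i}(t)|\le CM^{-1/2}\|q_nd_n\|_\gamma\le CM^{-1/2}.\tag{10}$$
Each modal coefficient is uniformly Lipschitz on compact time intervals. Along a subsequence, therefore, $d_n\to d$ locally uniformly on $[0,1]\times\mathbb R_-$, and $q_n\to q$ weak-$*$ with $|q|\le K$.

Passing to the limit in the modal equations gives $d\in\mathcal S(q)$ and $\|Pd(0)\|=1$. By (10), the functions $e^{\gamma t}d_n(\zeta,t)$ are uniformly bounded. Dominated convergence yields $m_\zeta(d)=0$, which contradicts the first part. ∎

The lemma will be used together with one topological fact. A continuous map $h:\mathbb R^N\to\mathbb R^N$ with $|a-b|\le C|h(a)-h(b)|$ is bijective, because its image is closed and, by invariance of domain, open.

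## IV. Global Assignment of Eigenfunctionals

If (4) holds and the input is the sum of the eigenfunctionals, then every closed-loop input has the form $\sum_jc_je^{\mu_jt}$. The design reverses this observation. For each initial state, exactly one input of this form produces a fast decaying solution, and its coefficients are the eigenfunctionals.

**Theorem 1 (Global eigenfunctional assignment).** *Under Assumptions 1 and 2, there is a map $\varphi:\mathbb X\to\mathbb R^N$ with $\varphi[0]=0$ for which the feedback*
$$u=\mathbf 1^\top\varphi[x]\tag{11}$$
*has the following properties.*

*(i) The map $x\mapsto(\varphi[x],Qx)$ is a bijection of $\mathbb X$ onto $\mathbb R^N\times Q\mathbb X$. It and its inverse are globally Lipschitz with constant $C$.*

*(ii) The eigenfunctional relation (4) holds.*

*(iii) For all $x,\tilde x\in\mathbb X$ and $t\ge0$,*
$$\|S(t)x-S(t)\tilde x\|\le Ce^{-\gamma t}\|x-\tilde x\|.\tag{12}$$

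*Moreover, $\varphi$ is the only map for which (11) yields (4) and closed-loop solutions in $L_2^\gamma(\mathbb R_+)$.*

*Proof.* For $c\in\mathbb R^N$ and $b\in Q\mathbb X$, let $X(c,b)$ be the solution of (1) in $L_2^\gamma(\mathbb R_+)$ with
$$u(t)=c^\top e^{\Lambda t}\mathbf 1,\qquad QX(0)=b .$$
It exists uniquely by Lemma 1. Put $\Theta(c,b)=X(c,b)(0)$.

Let $\xi=X(c,b)-X(\tilde c,\tilde b)$, $\Delta c=c-\tilde c$ and $\Delta b=b-\tilde b$. Then $\xi$ solves a linear equation with a potential $|q|\le K$ and the input $v=\Delta c^\top e^{\Lambda t}\mathbf 1$. By (6),
$$[\xi]\le C(|\Delta c|+\|\Delta b\|).\tag{13}$$

For the converse estimate, put $\check q(z,s)=q(z,-s)$, take $d\in\mathcal S(\check q)$, and set $\psi(t)=d(-t)$. The modal equations give
$$\tfrac{d}{dt}(\psi_i\xi_i)=\psi_i\,(q\xi)_i-\xi_i\,(q\psi)_i+\rho e_i(1)\psi_i\,v .$$
The weights of $\psi$ and $\xi$ cancel, so $\psi_i\xi_i$ and all terms on the right are integrable on $\mathbb R_+$. Integrate and sum over $i$. The series converge absolutely, and the terms containing $q$ cancel. What remains is
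$$\langle d(0),\xi(0)\rangle=-\rho\int_0^\infty\psi(1,t)v(t)\,dt=-\rho\,\Delta c^\top m_1(d).$$
By Lemma 3, one can choose $d$ with $m_1(d)=\Delta c$ and $\|d(0)\|\le C|\Delta c|$. Since also $\Delta b=Q\xi(0)$, it follows that
$$|\Delta c|+\|\Delta b\|\le C\|\xi(0)\|.\tag{14}$$

By (13) and (14), $\Theta$ is bi-Lipschitz. For fixed $b$, the map $c\mapsto P\Theta(c,b)$ is a bi-Lipschitz map between $N$-dimensional spaces, hence onto. Thus $\Theta$ is onto $\mathbb X$. Define $\varphi$ by
$$\Theta^{-1}(x)=(\varphi[x],Qx).$$
This proves (i), and $\Theta(0,0)=0$ gives $\varphi[0]=0$.

Now let $x(t)=X(c,b)(t)$. For $\tau\ge0$, the shifted solution $x(\tau+\cdot)$ lies in $L_2^\gamma$, and its input has the coefficient vector $e^{\Lambda\tau}c$. Uniqueness in Lemma 1 gives
$$\varphi[x(\tau)]=e^{\Lambda\tau}c .$$
Hence $u(\tau)=\mathbf 1^\top\varphi[x(\tau)]$, and $x$ solves the closed loop. Closed-loop solutions are unique because $\varphi$ is Lipschitz, and every initial state has the form $\Theta(c,b)$. This proves (ii), while (13) and (14) give (iii).

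If another map $\tilde\varphi$ has the stated properties, its closed-loop solution starting at $x$ equals $X(\tilde\varphi[x],Qx)$. Then $x=\Theta(\tilde\varphi[x],Qx)$, and so $\tilde\varphi=\varphi$. ∎

In the global coordinates $\tilde w=\varphi[x]$ and $x_i$, $i\ge N$, the closed loop is
$$\dot{\tilde w}=\Lambda\tilde w,\qquad \dot x_i=-\nu_ix_i+\langle f(x),e_i\rangle+\rho e_i(1)\mathbf 1^\top\tilde w .$$
This is the cascade sought in [1], with no error term in the finite-dimensional part. The set $\varphi^{-1}(0)$ is the open-loop strong stable manifold, and the feedback vanishes there.

**Remark 1.** Suppose that $f$ is Lipschitz only for $|x|\le R$. Theorem 1 can be applied to the nonlinearity truncated at $\pm R$. The heat kernel estimates, (11) and (12) give $\sup_t\|x(t)\|_\infty\le C\|x(0)\|_\infty$. Thus (4) and (12) hold for the original plant on initial states with $\|x(0)\|_\infty\le R/C$. This covers the quadratic example of [1], which is not globally stabilizable, as noted there. ◁

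## V. Observer Design

Let $u_t(s)=u(t+s)$, $s\le0$, be the input history. The initial history $u_0\in L_2^\gamma(\mathbb R_-)$ may be chosen freely, for instance as zero. With measurement noise $n$, the observer is
$$\dot w=\Lambda w+\mathbf 1(y+n),\qquad \hat x(t)=D(w(t),u_t).\tag{15}$$
Its dynamics are linear and do not depend on $f$.

**Theorem 2 (Global observer).** *Under Assumptions 1 and 2, there is a map $D:\mathbb R^N\times L_2^\gamma(\mathbb R_-)\to\mathbb X$ with $D(0,0)=0$ and Lipschitz constant $C$, such that the following holds. For all initial states of the plant and the observer, and all locally square integrable $u,g,n$,*
$$
\|\hat x(t)-x(t)\|\le Ce^{-\gamma t}\|\hat x(0)-x(0)\|+C\Big(\int_0^te^{-2\gamma(t-s)}\big(\|g(s)\|^2+|n(s)|^2\big)ds\Big)^{1/2}.\tag{16}
$$

*Proof.* Write $m=m_{z_0}$. Let $d\in L_2^\gamma(\mathbb R_-)$ solve (5) with $F(t,d)=qd$, forcing $g$, input $v$ and a jump $J$ at $t_0$. Subtract the solution of Lemma 1 that has the same $g,v,J$ and $a=0$. The remainder lies in $\mathcal S(q)$, so (6) and (9) give
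$$\|d(0)\|\le C\big(|m(d)|+\|g\|_\gamma+\|v\|_\gamma+e^{\gamma t_0}\|J\|\big).\tag{17}$$

For a history $\bar u$ and $p\in P\mathbb X$, let $X^-(p,\bar u)$ be the solution of (1) in $L_2^\gamma(\mathbb R_-)$ with input $\bar u$ and $PX^-(0)=p$. Apply (6) and (17) to differences of such solutions. They show that $p\mapsto m(X^-(p,\bar u))$ is bi-Lipschitz, and hence bijective.

Consequently, for each pair $(w,\bar u)$ there is exactly one such solution $Y(w,\bar u)$ with $m(Y)=w$. Define
$$D(w,\bar u)=Y(w,\bar u)(0).$$
Then $D(0,0)=0$, and $D$ is Lipschitz by (17).

To prove (16), extend the plant solution $x$ to negative times by $Y(w(0),u_0)$. The extension has the jump $x(0)-\hat x(0)$ at time zero. By (8) and (15),
$$w(t)=m\big(x(t+\cdot)\big)+\int_0^te^{\Lambda(t-s)}\mathbf 1\,n(s)\,ds .$$
Consider $d=x(t+\cdot)-Y(w(t),u_t)$. It has zero input, the shifted forcing $g$, and the above jump at time $-t$. Its moment $m(d)$ is the negative of the noise integral. Now (17) and the Cauchy–Schwarz inequality yield (16). ∎

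**Remark 2.** For $u\equiv0$, the observer has order $N$ and a static output map. The set $\mathcal M=D(\mathbb R^N,0)$ is the inertial manifold of the plant. On it, the plant is globally and exactly equivalent to
$$\dot w=\Lambda w+\mathbf 1\,h(w),\qquad y=h(w)=D(w,0)(z_0).$$
In these coordinates the observer error dynamics are linear.

Lemma 3 also holds if the moments are replaced by samples of the trace at any $N$ distinct times in $\mathbb R_-$. Injectivity is then Lemma 2, and the compactness argument is unchanged. So any $N$ samples of $y$ form global bi-Lipschitz coordinates on $\mathcal M$. General delay embedding theorems [20] need a generic observation and more than twice as many samples. ◁

The next theorem shows that $N$ cannot be reduced, whatever the nonlinearity is.

**Theorem 3 (Minimal order).** *Let Assumptions 1 and 2 hold, let $g=0$, and let $r>0$.*

*(i) Let $u=\kappa(\theta[x])$ with a continuous map $\theta:\mathbb X\to\mathbb R^{N-1}$, and suppose that $\theta[x(t)]=e^{\tilde At}\theta[x(0)]$ in the closed loop for some matrix $\tilde A$. Then some solution with $\|x(0)\|\le r$ is not $O(e^{-\gamma t})$.*

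*(ii) Fix the input. Let $\hat x(t)$ be any function of $t$ and of a vector in $\mathbb R^{N-1}$ that, for each $t$, depends continuously on $x(0)$. Then $\sup_{\|x(0)\|\le r}\|\hat x(t)-x(t)\|$ is not $O(e^{-\gamma t})$.*

*Proof.* Choose $\beta\in G_N$ with $\beta<\gamma$. Let $d$ be the difference of two solutions with the same input, and put $V=\|Pd\|^2-\|Qd\|^2$. Since $\|Pd-Qd\|=\|d\|$,
$$\tfrac12\dot V+\beta V\ge(\beta-\nu_{N-1})\|Pd\|^2+(\nu_N-\beta)\|Qd\|^2-K\|d\|^2\ge0 .$$
If $d(0)\in P\mathbb X$, it follows that
$$\|d(t)\|\ge e^{-\beta t}\|d(0)\|.\tag{18}$$

By the Borsuk–Ulam theorem, a continuous map from the sphere of radius $r$ in $P\mathbb X$ to $\mathbb R^{N-1}$ takes equal values at two antipodal points.

In case (i), apply this to $\theta$. The two initial states generate the same input, so (18) prevents both solutions from being $O(e^{-\gamma t})$.

In case (ii), apply it for each fixed $t$ to the vector that determines $\hat x(t)$. The two estimates coincide, so by (18) one of the two errors is at least $re^{-\beta t}$. ∎

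## VI. Finite-Dimensional Output Feedback

The observer uses the whole input history. For stabilization, finitely many filters of the input suffice. Consider the controller
$$
\begin{aligned}
\dot w&=\Lambda w+\mathbf 1(y+n),\\
\dot\eta_1&=-\gamma\eta_1+u,\qquad \dot\eta_l=-\gamma\eta_l+\eta_{l-1},\quad l=2,\dots,M,\\
u&=k(w,\eta).
\end{aligned}\tag{19}
$$

**Theorem 4 (Global output feedback).** *Let Assumptions 1 and 2 hold, and let $0<\alpha<\gamma$. There are $M\in\mathbb N$ and $\varepsilon>0$, which depend on $f$ only through $K$, and a globally Lipschitz function $k$ with the following property. Apply (19) to any plant (1) whose nonlinearity $\tilde f$ is measurable in $z$, globally Lipschitz in $x$, and satisfies*
$$|\tilde f(z,x)-f(z,x)|\le\varepsilon|x| .$$
*Then, for all initial states and locally bounded $n$,*
$$\|(x,w,\eta)(t)\|\le Ce^{-\alpha t}\|(x,w,\eta)(0)\|+C\operatorname*{ess\,sup}_{0\le s\le t}|n(s)| .\tag{20}$$

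*Proof.* Choose $\beta\in G_N$ with $\alpha<\beta<\gamma$. On $\mathbb R_-$, the space $L_2^\beta$ is continuously embedded in $L_2^\gamma$.

*Step 1: Compression of the input history.* For $v\in L_2^\beta(\mathbb R_-)$, let $\xi$ solve (5) with $F=g=0$, input $v$ and $P\xi(0)=0$. Consider the operator
$$\mathcal Tv=\big(\xi(0),(\xi_i)_{i\ge0}\big)\in\mathbb X\times\ell_1(L_2^\gamma).$$
This operator is compact. Indeed, after inserting the weights, the map $v\mapsto\xi_i$ has a kernel on $\mathbb R_-^2$ bounded by $Ce^{(\gamma-\beta)t}e^{-|\nu_i-\beta||t-s|}$, so it is Hilbert–Schmidt. By (7), the contribution of the high modes tends to zero in operator norm.

Let $d=Y(w,\bar u+v)-Y(w,\bar u)$. Then $m(d)=0$, and $d-\xi$ has zero input and the forcing $q\xi$. Hence (17) gives
$$\|D(w,\bar u+v)-D(w,\bar u)\|\le C\|\mathcal Tv\| .$$

Let $\Pi_M$ be the orthogonal projection in $L_2^\beta(\mathbb R_-)$ onto the span of $s^le^{(\gamma-2\beta)s}$, $0\le l<M$. Since the Laguerre functions are complete, $\Pi_M\to I$ strongly. Compactness of $\mathcal T$ then gives $\|\mathcal T(I-\Pi_M)\|\to0$. Therefore
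$$\|D(w,\bar u)-D(w,\Pi_M\bar u)\|\le\varepsilon_M\|\bar u\|_\beta,\qquad\varepsilon_M\to0,\tag{21}$$
with $\varepsilon_M$ independent of $f$.

The $M$ moments
$$\int_{-\infty}^0\frac{(-s)^{l-1}}{(l-1)!}\,e^{\gamma s}\,\bar u(s)\,ds,\qquad l=1,\dots,M,$$
are inner products of $\bar u$ with a basis of the range of $\Pi_M$. Let $R_M$ be the linear map that takes these moments to $\Pi_M\bar u$. With the initial history $u_0=R_M\eta(0)$, the moments of $u_t$ are exactly $\eta(t)$. Thus $R_M\eta(t)=\Pi_Mu_t$. Define
$$k(w,\eta)=\mathbf 1^\top\varphi\big[D(w,R_M\eta)\big].$$
This function is globally Lipschitz, so Picard iteration with (3) gives unique global closed-loop solutions.

*Step 2: Small-gain argument.* Fix $T>0$, and write $|h|_*=\operatorname{ess\,sup}_{0\le t\le T}e^{\alpha t}\|h(t)\|$. Put
$$g=\tilde f(x)-f(x),\qquad v=u-\mathbf 1^\top\varphi[x].$$
Then $x$ solves the closed loop of Theorem 1 with the disturbances $g$ and $v$.

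Partition $[0,t]$ by points $t_j$ into unit intervals and one possibly shorter interval. Telescoping with (12) and (3) gives
$$\|x(t)-S(t)x(0)\|\le C\sum_je^{-\gamma(t-t_{j+1})}\big(\|v\|_{L_2(t_j,t_{j+1})}+\|g\|_{L_2(t_j,t_{j+1})}\big).$$
As $\alpha<\gamma$ and $\varphi$ is Lipschitz, it follows that
$$|x|_*+|u|_*\le C\big(\|x(0)\|+|v|_*+|g|_*\big).\tag{22}$$

Next, $e^{\alpha t}\|u_t\|_\beta\le\|u_0\|_\beta+C|u|_*$ for $t\le T$. With $\hat x=D(w,u_t)$, the estimates (16) and (21) yield
$$|v|_*\le C\big(\|\hat x(0)-x(0)\|+|g|_*+|n|_*\big)+C\varepsilon_M\big(\|u_0\|_\beta+|u|_*\big).\tag{23}$$
The constants in (22) and (23) are independent of $M$ and $T$, and $|g|_*\le\varepsilon|x|_*$. For large $M$ and small $\varepsilon$, the terms $\varepsilon_M|u|_*$ and $\varepsilon|x|_*$ can be absorbed. With $M$ now fixed, this gives
$$|x|_*+|u|_*\le C\big(\|(x,w,\eta)(0)\|+|n|_*\big).$$
The same bound holds for $|w|_*$ and $|\eta|_*$, because their poles lie to the left of $-\alpha$ and $y$ is controlled by (3). Evaluating at $t=T$ proves (20). ∎

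Since $G_N$ moves to infinity with $N$, the rate $\alpha$ is arbitrary. The tolerance $\varepsilon$ is fixed before the model is known. Hence any identified model that satisfies Assumption 1 and has this relative accuracy yields a globally stabilizing controller.

## VII. Examples

*1) Linear Reaction:* Let $f=ax$ with $|a|\le K$. The solution with input $\sum_jc_je^{\mu_jt}$ lies in $L_2^\gamma$ exactly when
$$x_i(0)+\rho e_i(1)\sum_{j=1}^N\frac{c_j}{a-\nu_i-\mu_j}=0,\qquad i=0,\dots,N-1 .$$
Theorem 1 thus reduces to modal pole placement, and Lemma 3 to the invertibility of a Cauchy matrix.

*2) Sinusoidal Reaction:* Let $\rho=1$ and $f=50\sin x$. The origin has three unstable modes, and every constant $x=l\pi$, $l\in\mathbb Z$, is an equilibrium.

An open-loop eigenfunctional with a nonzero eigenvalue vanishes at every equilibrium. A feedback that is a function of such eigenfunctionals, and is zero at the origin, therefore leaves all these equilibria in place. So no feedback of this form stabilizes globally, even if the eigenfunctionals are known exactly.

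Assumption 2 holds for $N=6$, with $G_6\approx(296.7,\,305.3)$. Take $\gamma=300$ and any six distinct poles below $-300$. Theorem 1 gives global stability at the rate $300$ with six exact closed-loop eigenfunctionals. Theorem 2 gives a global observer with six filters of $x(0,t)$ or of $x(1,t)$. By Theorem 3, five do not suffice for either task.

## VIII. Concluding Remarks

For globally Lipschitz semilinear parabolic systems on an interval, the single-step controller and observer designs are globally solvable with the least possible number of poles. The assigned poles must be real and lie below the threshold in Assumption 2.

The constant in Lemma 3 comes from compactness. Explicit bounds for it would quantify the overshoot, the order $M$ and the tolerance $\varepsilon$. The designs also use a model of $f$, and learning $\varphi$ and $D$ directly from trajectories is not treated here. Their Lipschitz bounds, which depend on $f$ only through $K$, provide a starting point for such an analysis.

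## References

[1] J. Deutscher and T. Enderes, "A Koopman operator approach to data-driven control of semilinear parabolic systems," arXiv:2504.11959, 2025.

[2] H. Nakao and I. Mezić, "Spectral analysis of the Koopman operator for partial differential equations," *Chaos*, vol. 30, 113131, 2020.

[3] N. Kazantzis and C. Kravaris, "Singular PDEs and the single-step formulation of feedback linearization with pole placement," *Syst. Control Lett.*, vol. 39, pp. 115–122, 2000.

[4] R. Vazquez and M. Krstic, "Control of 1-D parabolic PDEs with Volterra nonlinearities, Parts I and II," *Automatica*, vol. 44, pp. 2778–2803, 2008.

[5] M. Krstic, "Feedback linearization of hyperbolic PDEs with Volterra nonlinearities," arXiv:2604.27400, 2026.

[6] V. Boulard and A. Hayat, "F-equivalence for parabolic systems and applications to the stabilization of nonlinear PDE," arXiv:2508.21605, 2025.

[7] I. Karafyllis and M. Krstic, "Small-gain-based boundary feedback design for global exponential stabilization of one-dimensional semilinear parabolic PDEs," *SIAM J. Control Optim.*, vol. 57, pp. 2016–2036, 2019.

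[8] R. Katz and E. Fridman, "Global finite-dimensional observer-based stabilization of a semilinear heat equation with large input delay," *Syst. Control Lett.*, vol. 165, 105275, 2022.

[9] K. Liu, H.-C. Zhou, Z.-J. Han, and X. Peng, "Observer design and boundary output feedback stabilization for semilinear parabolic system over general multidimensional domain," arXiv:2601.11948, 2026.

[10] M. C. Belhadjoudja and K. Morris, "Global $L^1$ exponential observer for the quasilinear diffusion equation," arXiv:2610.06546, 2026.

[11] R. Rosa, "Exact finite dimensional feedback control via inertial manifold theory with application to the Chafee–Infante equation," *J. Dyn. Differ. Equ.*, vol. 15, pp. 61–86, 2003.

[12] A. Azouani and E. S. Titi, "Feedback control of nonlinear dissipative systems by finite determining parameters: A reaction-diffusion paradigm," *Evol. Equ. Control Theory*, vol. 3, pp. 579–594, 2014.

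[13] N. Kazantzis and C. Kravaris, "Nonlinear observer design using Lyapunov's auxiliary theorem," *Syst. Control Lett.*, vol. 34, pp. 241–247, 1998.

[14] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, pp. 432–456, 2006.

[15] M. Miklavčič, "A sharp condition for existence of an inertial manifold," *J. Dyn. Differ. Equ.*, vol. 3, pp. 437–456, 1991.

[16] S. Angenent, "The zero set of a solution of a parabolic equation," *J. Reine Angew. Math.*, vol. 390, pp. 79–96, 1988.

[17] S.-N. Chow, K. Lu, and J. Mallet-Paret, "Floquet bundles for scalar parabolic equations," *Arch. Ration. Mech. Anal.*, vol. 129, pp. 245–304, 1995.

[18] P. Brunovský, "The attractor of the scalar reaction diffusion equation is a smooth graph," *J. Dyn. Differ. Equ.*, vol. 2, pp. 293–323, 1990.

[19] S. Karlin, *Total Positivity*. Stanford Univ. Press, 1968.

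[20] J. C. Robinson, "A topological delay embedding theorem for infinite-dimensional dynamical systems," *Nonlinearity*, vol. 18, pp. 2135–2143, 2005.
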